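# Without a Boundary Tolerance, Decomposition Methods for Gaussian SVMs Can Jam on Typical Noisy Data

Claude

*Autonomous unpublished manuscript*

***Abstract*— Takahashi and Nishi proved that a decomposition method for support vector machines (SVMs) terminates if each working set contains a pair of variables that violates optimality by τ and has room ε > 0 to move. We show that the boundary tolerance ε is needed even for typical data. Take the Gaussian kernel, any C > 0, any τ ∈ (0, 2), and independent samples from two classes that overlap on an open subset of $\mathbb R^n$, n ≥ 3. With probability tending to one exponentially in the sample size, some sequence of working sets of size at most three, each containing a τ-violating pair, runs forever and converges to a non-optimal point. When the classes have densities and the closure of the overlap is their common support, we also determine which decision functions are approached by such limits as the sample grows. Almost surely, for size three they are exactly the functions in the kernel's Hilbert space with oscillation at least τ. For size four or more they are all functions in that space.**

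***Index Terms*— Support vector machines, decomposition method, termination, jamming, random data**

## I. Introduction

A decomposition method trains a support vector machine (SVM) by repeatedly minimizing the dual objective over a working set of at most $q$ variables. Sequential minimal optimization (SMO) [2] and SVM$^{\rm light}$ [3] are the standard examples. A basic question is how little one may assume about the working sets and still guarantee termination.

For $q=2$, it suffices to select any pair that violates the optimality condition by more than a tolerance $\tau$. This is due to Keerthi and Gilbert [4], whose proof was completed by Takahashi and Nishi [5]. Chen *et al.* [6] proved convergence for pairs that attain a fixed fraction of the largest violation. For larger $q$, Lin [7] analyzed the rule of SVM$^{\rm light}$, and Palagi and Sciandrone [8] a proximal modification of it. List and Simon [9] obtained rates for approximately steepest descent.

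The starting point of this paper is the theorem of Takahashi and Nishi [1], which allows any $q$. It asks only that each working set contain one violating pair whose variables can both move by at least $\epsilon>0$. Those authors observe that their argument breaks down without $\epsilon$ [1, Remark 3].

Tolerances of this kind are a classical safeguard [10] against *jamming*, in which the steps shrink and the iterates converge to a non-optimal point [11]. However, the well-known failures of feasible direction and coordinate methods [11]–[13] use specially designed objective functions. One might therefore hope to remove $\epsilon$ from the theorem of [1] for almost all training sets. A single counterexample would not rule this out.

We will show that this improvement is impossible. For the Gaussian kernel and classes that overlap in dimension at least three, the results are as follows.

1. With probability exponentially close to one, a random training set admits a jammed run with $q=3$.
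2. For $q\ge4$, the limit can be placed arbitrarily near any prescribed function in the Hilbert space of the kernel.
3. For $q=3$, the same holds for every function whose oscillation on the overlap is at least $\tau$. This threshold is exact when the classes have densities and the closure of the overlap is their common support.
4. With the same probability, for every small $\epsilon>0$ there is a run that satisfies the hypothesis of [1] and takes order $1/\epsilon$ iterations.

These statements concern the existence of admissible working sets, which is what a theorem about arbitrary selection must address. They do not say that the selection rule of a particular software package fails.

Section II collects facts about the kernel, and Section III describes the method. Section IV contains the construction and its converse. Section V relates the results to existing algorithms, and Section VI concludes.

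## II. Preliminaries

Throughout, $K(p,p')=\exp(-\gamma\|p-p'\|^2)$ on $\mathbb R^n$, where $\gamma>0$ is arbitrary. Let $H$ be the reproducing kernel Hilbert space of $K$, and let $\phi(p)=K(\cdot,p)$. Thus $f(p)=\langle f,\phi(p)\rangle$ and $\|\phi(p)\|=1$. We use the following standard facts [14, Ch. 4].

- The space $H$ is separable, and $\phi:\mathbb R^n\to H$ is continuously differentiable.
- The vectors $\phi(p)$ at distinct points are linearly independent.
- Every $f\in H$ is real analytic. It also vanishes at infinity, being a uniform limit of finite combinations of Gaussians.

For $X\subseteq\mathbb R^n$, write $\operatorname{osc}_Xf=\sup_Xf-\inf_Xf$.

*Lemma 1:* If $X$ is nonempty and open, then the directional derivatives $\partial_w\phi(p)$, with $p\in X$ and $w\in\mathbb R^n$, span a dense subspace of $H$.

*Proof:* A function orthogonal to all of them has zero gradient on $X$. By analyticity it is constant on $\mathbb R^n$. Since it vanishes at infinity, it is zero. ■

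*Lemma 2:* Let $P$ be a nonzero real polynomial in variables $K_{ij}$, $1\le i<j\le l$. After the substitution $K_{ij}=K(p_i,p_j)$, it vanishes only on a Lebesgue null set of $(p_1,\dots,p_l)$.

*Proof:* Each monomial becomes $\exp(-\gamma\sum n_{ij}\|p_i-p_j\|^2)$. Different monomials give different quadratic forms, as the coefficients of $p_i^Tp_j$ show. Choose a configuration at which these finitely many forms take distinct values, and scale it by $\sqrt t$. Then $P$ becomes a nontrivial combination of distinct exponentials in $t$. Hence $P$ is a nonzero analytic function of the configuration, and its zero set is null. ■

## III. Decomposition Method

### A. SVM Dual Problem

Let $(p_i,d_i)\in\mathbb R^n\times\{1,-1\}$, $i\in L=\{1,\dots,l\}$, be the training samples, and fix $C>0$. Put

$$x_i=d_i\alpha_i,\qquad f_\alpha=\sum_{i\in L}x_i\phi(p_i).$$

The function $f_\alpha$ is the decision function without its bias term. The dual problem is to minimize

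$$W(\alpha)=\tfrac12\|f_\alpha\|^2-\sum_i\alpha_i\quad\text{over}\quad S=\Big\{\alpha\in[0,C]^l:\sum_ix_i=0\Big\}.$$

We write

$$F_i(\alpha)=\partial W/\partial x_i=f_\alpha(p_i)-d_i .$$

### B. Optimality Conditions

Each $x_i$ ranges over $[0,C]$ or $[-C,0]$. The *violation* of an ordered pair $(i,j)$ is $F_j-F_i$. It is defined when $x_i$ is below its upper bound and $x_j$ is above its lower bound. A feasible point is optimal exactly when no pair has positive violation. The same criterion, restricted to the working set, applies to a subproblem.

A pair is *$\tau$-violating* if its violation exceeds $\tau$. For $\epsilon\in(0,C/2)$, it is *$(\tau,\epsilon)$-violating* if its violation is at least $\tau$, $x_i$ can be increased by $\epsilon$, and $x_j$ can be decreased by $\epsilon$. As in [1], $\Omega^{(\tau,\epsilon)}$ denotes the set of feasible points with no $(\tau,\epsilon)$-violating pair.

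At $\alpha=0$ every violation equals 2. We therefore assume $0<\tau<2$.

### C. Runs of the Decomposition Method

*Definition 1:* A *$\tau$-run* is a finite or infinite sequence $\alpha(0),\alpha(1),\dots$ in $S$ with the following property. Each $\alpha(k+1)$ minimizes $W$ over the points of $S$ that agree with $\alpha(k)$ outside a working set $L_B(k)$, where $|L_B(k)|\le q$ and $L_B(k)$ contains a $\tau$-violating pair at $\alpha(k)$. A *$(\tau,\epsilon)$-run* is defined in the same way with $(\tau,\epsilon)$-violating pairs. Unless stated otherwise, $\alpha(0)=0$.

*Theorem 1 ([1, Theorem 3], [4], [5]):* Every $(\tau,\epsilon)$-run is finite. If $q=2$, every $\tau$-run is finite.

*Definition 2:* The set $J_q(l)\subseteq H$ of *jammed limits* consists of the functions $f_{\alpha^*}$ for which $\alpha^*$ is the limit of an infinite $\tau$-run on the first $l$ samples.

A sample that is never selected stays at zero and has no effect on the run. Hence $J_q(l)$ increases with $l$.

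## IV. Analysis of Jamming

The construction has two parts. A finite preparation brings the decision function near a prescribed target. A small group of samples, called the core, then sustains infinitely many shrinking steps. Both parts tolerate small movements of all the patterns, so they can be found inside a large random sample.

### A. Reaching a Prescribed State

Most of our steps have the following form.

*Lemma 3:* Let $\alpha\in S$, let $\Gamma\subset L$ be a nonempty set of indices with distinct patterns, and let $h\notin\Gamma$ and $c\in\{0,C\}$.

1. Exactly one $\alpha'\in\mathbb R^l$ agrees with $\alpha$ outside $\Gamma\cup\{h\}$, satisfies $\alpha'_h=c$ and $\sum_i x'_i=0$, and gives all $F_i$, $i\in\Gamma$, a common value $\lambda$.
2. The vector $\alpha'-\alpha$ is linear in $\alpha_h-c$ and the differences $F_i(\alpha)-F_j(\alpha)$, $i,j\in\Gamma$. Its coefficients depend only on the samples in $\Gamma\cup\{h\}$ and are continuous in their patterns.
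3. Suppose that $0<\alpha'_i<C$ for $i\in\Gamma$. Suppose also that $F_h(\alpha')>\lambda$ if $x'_h$ is at its lower bound, and $F_h(\alpha')<\lambda$ if it is at its upper bound. Then $\alpha'$ is the unique solution of the subproblem with working set $\Gamma\cup\{h\}$.

*Proof:* With $\Delta x=x'-x$, the conditions in 1) read

$$K_{\Gamma\Gamma}\Delta x_\Gamma-\lambda\mathbf 1=-F_\Gamma(\alpha)-K_{\Gamma h}\Delta x_h,\qquad \mathbf 1^T\Delta x_\Gamma=-\Delta x_h. \tag{1}$$

This system is nonsingular because $K_{\Gamma\Gamma}$ is positive definite. Adding a constant to $F_\Gamma$ changes only $\lambda$. This proves 1) and 2).

For any feasible point $\alpha''$ of the subproblem,

$$W(\alpha'')-W(\alpha')=(F_h(\alpha')-\lambda)(x''_h-x'_h)+\tfrac12\|f_{\alpha''}-f_{\alpha'}\|^2 .$$

Both terms are nonnegative. If both vanish, then $x''_h=x'_h$, and linear independence on $\Gamma$ gives $\alpha''=\alpha'$. ■

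We denote this step by $h\to\Gamma$.

*Lemma 4:* Let $X$ be nonempty and open. Suppose we are given finitely many labelled patterns in $X$, a value $\bar\alpha_i\in[0,C]$ for each, a function $v\in H$, and $\delta>0$. Then finitely many labelled patterns in $X$ can be added so that there is a finite $\tau$-run with $q=3$ and the following properties.

1. At the end, $\|f_\alpha-v\|<\delta$ and $|\alpha_i-\bar\alpha_i|<\delta$ for the given samples. Moreover, $\alpha_i=\bar\alpha_i$ whenever $\bar\alpha_i\in\{0,C\}$.
2. Every $f_{\alpha(k)}$ is at distance less than $\delta$ from the segment $[0,v]$.
3. Every working set contains a $\tau$-violating pair whose two variables are zero.

Such a run still exists after any sufficiently small movement of all the patterns.

*Proof:* We use two types of step, both on samples that have not been selected before. Let $f$ be the current decision function.

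*Type I.* Select $(p,+1)$ and $(p',-1)$, and put $D=\phi(p)-\phi(p')$. When both variables equal $t$, the derivative of $W$ in $t$ is $\langle f,D\rangle+t\|D\|^2-2$. If

$$\|f\|\,\|D\|+C\|D\|^2<2-\tau, \tag{2}$$

then the pair is $\tau$-violating, both variables go to $C$, and $CD$ is added to $f$.

Steps of this type can steer $f$ to within any $\delta'>0$ of any $v'\in H$. Indeed, by Lemma 1 there are $t_r\in X$ and $w_r\in\mathbb R^n$ with

$$\Big\|v'-f-\sum_{r=1}^R\partial_{w_r}\phi(t_r)\Big\|<\delta'/2 .$$

Perform $N$ rounds, each using new copies of the $R$ pairs $(t_r+w_r/(CN),+1)$, $(t_r,-1)$. The $r$-th pair adds $N^{-1}\partial_{w_r}\phi(t_r)+o(N^{-1})$. For large $N$, all partial sums are within $\delta'$ of the segment $[f,v']$, and the last is within $\delta'$ of $v'$. In particular they are bounded, so (2) holds throughout when $N$ is large.

*Type II.* Let $(p_i,d_i)$ be a given sample with $0<\bar\alpha_i<C$. Choose $p'\in X\setminus\{p_i\}$, add samples $j=(p',d_i)$ and $h=(p',-d_i)$, and put $D=\phi(p_i)-\phi(p')$. The two added samples form a pair with violation 2. The step $h\to\{i,j\}$ with $c=C$ gives

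$$\alpha'_i=-d_i\frac{\langle f,D\rangle}{\|D\|^2},\qquad \alpha'_j=C-\alpha'_i,\qquad f'=f+d_i\alpha'_iD .$$

First steer $f$ sufficiently close to $-d_i\bar\alpha_iD$. Then $\alpha'_i$ is as close as desired to $\bar\alpha_i$, and $f'$ is as close as desired to zero. Since $F_h-F_j=2d_i$, part 3) of Lemma 3 applies.

Now treat the given samples in turn. Leave those with $\bar\alpha_i=0$ untouched. For $\bar\alpha_i=C$, use Type I with an oppositely labelled copy. For the others, use Type II with $p'$ so close to $p_i$ that $\|f\|<\delta/2$ throughout. Finally, steer $f$ to $v$ with $\delta'=\delta/2$. This gives 1)–3).

There are finitely many steps. Each is valid under strict inequalities, and its result depends continuously on the patterns and the preceding state. Type I steps put their variables exactly at $C$. The last assertion follows. ■

### B. Construction of the Core

In this subsection $n\ge3$, $X$ is nonempty and open, $q\in\{3,4\}$, and $m=q-1$.

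*Lemma 5:* Let $g\in H$, and assume $\operatorname{osc}_Xg\ge\tau$ if $q=3$. There are a function $\bar g$ arbitrarily close to $g$, distinct points $a_0,\dots,a_m\in X$, and a point $b\in X$ with the following properties. Here $M:H\to\mathbb R^m$ is given by $(Mf)_i=f(a_0)-f(a_i)$.

1. $M\bar g=0$.
2. The map $s\mapsto M(\phi(s)-\phi(a_0))$ vanishes at $b$, and its derivative there has rank $m$.
3. If $q=3$, then $\bar g(a_0)-\bar g(b)>\tau$. If $q=4$, then $b=a_0$.

*Proof:* For distinct points, $M$ is surjective and has a right inverse that depends continuously on the points. Thus, if $Mg=0$ and the points are moved slightly, a small change of $g$ restores $Mg=0$. Also, $\nabla g(a_0)$ can be perturbed in any direction by adding a small multiple of a suitable $\phi(p)$.

Let $q=4$. Choose $a_0\in X$ and arrange that $\nabla g(a_0)\ne0$. Take three further points $a_1,a_2,a_3\in X$ on the level hypersurface of $g$ through $a_0$. Move them slightly so that the vectors $a_i-a_0$ are independent, and restore 1). The components of the map in 2) have gradients $-2\gamma K(a_0,a_i)(a_i-a_0)$ at $b=a_0$. These are independent.

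Let $q=3$. After multiplying $g$ by a number slightly larger than one, choose $a_0,b\in X$ with $g(a_0)-g(b)>\tau$. Call the line through these points the axis, and put $\chi=\phi(b)-\phi(a_0)$. The gradient $\nabla\chi(a_0)$ is nonzero and parallel to the axis. Perturb $g$ so that $\nabla g(a_0)$ and $\nabla\chi(a_0)$ are independent.

Near $a_0$, the common level set of $g$ and $\chi$ is now a manifold of dimension $n-2\ge1$. Choose two further points $a_1,a_2$ on it, close to $a_0$. They lie off the axis, because $\chi$ is strictly monotone along the axis near $a_0$. Let $a_i^\perp\neq0$ be the component of $a_i-a_0$ perpendicular to the axis.

If $a_1^\perp$ and $a_2^\perp$ are parallel, rotate $a_2$ slightly about the axis to make them independent, and restore 1). The rotation preserves $\chi$. Hence $M\chi=0$, which is the first claim in 2). The gradients at $b$ have perpendicular components $-2\gamma K(b,a_i)a_i^\perp$, so the rank is two. ■

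*Lemma 6:* Let $\bar g$ be as in Lemma 5, and let $\eta>0$. There are finitely many labelled patterns in $X$ (the core), values $\bar\alpha_i\in[0,C]$, a function $v$ with $\|v-\bar g\|<\eta$, and constants $\delta,c_3,\epsilon_0>0$ with the following property.

Suppose that a training set contains the core with each pattern moved by less than $\delta$, and that $\alpha\in S$ satisfies property 1) of Lemma 4. Then the following runs start from $\alpha$:

1. an infinite convergent $\tau$-run;
2. for each $\epsilon\in(0,\epsilon_0]$, a $(\tau,\epsilon)$-run with at least $c_3/\epsilon$ iterations.

These runs select only core samples and keep $\|f_{\alpha(k)}-\bar g\|\le\eta$.

*Proof:* *Step 1: the cycle.* The table lists the pattern, the label and a *home value* of $\alpha_i$ for each core sample. We call these patterns *nominal*. The samples $e$ are called *sinks*. Their patterns $s_e$ will be chosen near $b$ in Step 3.

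| Index | $q=3$ | $q=4$ |
|---|---|---|
| 0 | $a_0,\ -1,\ C/2$ | $a_0,\ +1,\ C/2$ |
| 1 | $a_1,\ -1,\ C$ | $a_1,\ +1,\ C$ |
| 2 | $a_2,\ +1,\ 0$ | $a_2,\ -1,\ C$ |
| 3 | $a_0,\ +1,\ C$ | $a_3,\ -1,\ C$ |
| 4 | absent | $a_0,\ -1,\ C/2$ |
| $e$ | $s_e,\ +1,\ C/2$ | $s_e,\ +1,\ C/2$ |

For $i=1,2,3$, let $y_i$ be the displacement of $x_i$ from its home position. A small displacement points into the feasible interval exactly when it has the following sign:

$$(y_1,y_2,y_3):\qquad(+,+,-)\ \text{ if }q=3,\qquad(-,+,+)\ \text{ if }q=4. \tag{3}$$

A cycle begins with $y_2=y_3=0$ and consists of the three steps

$$1\to\{2,\dots,q\},\qquad 2\to\{e\},\qquad 3\to\{0,1\}. \tag{4}$$

Each step sends the variable on the left to its home value, so again $y_2=y_3=0$ at the end. The sink $e$ may vary from cycle to cycle. The violating pairs for the three steps will be

$$(2,1),\ (e,2),\ (3,0)\ \text{ if }q=3,\qquad (1,4),\ (e,2),\ (0,3)\ \text{ if }q=4. \tag{5}$$

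For nominal patterns and $f=\bar g$, the first and third pairs have $F_j-F_i=2$. For the second pair, this difference is $\bar g(a_0)-\bar g(s_e)$ if $q=3$, and $2+\bar g(a_0)-\bar g(s_e)$ if $q=4$. All these numbers exceed $\tau$ when $s_e$ is close to $b$.

We first compute (4) from the linear system (1). Feasibility and optimality are checked in Step 4.

*Step 2: the cycle as a linear map.* Define $u\in\mathbb R^m$ by

$$u_1=F_0-F_1,\qquad u_i=F_q-F_i\quad(2\le i\le m).$$

By Lemma 3, all displacements during a cycle, and the new value of $(y_1,u)$, are linear functions of the old value of $(y_1,u)$. This also holds for moved patterns, and the coefficients are continuous in the core patterns.

Put $\psi_i=\phi(a_i)-\phi(a_0)$. Let $G$ be the Gram matrix of $\psi_1,\dots,\psi_m$ with the off-diagonal entries of its first row and column replaced by zero. It is positive definite. Replace $u$ by the coordinates

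$$z=G^{-1}(u-y_1M\psi_1).$$

Here $G$ and $M\psi_1$ always refer to the nominal points, so this change of coordinates is fixed.

For nominal patterns we have $u=Mf$. Thus $z=G^{-1}M\tilde f$, where $\tilde f=f-y_1\psi_1$. The first step of (4) produces the function $\tilde f+\sum_{i=2}^my_i\psi_i$ and makes it orthogonal to $\psi_2,\dots,\psi_m$. Since $(M\tilde f)_i=-\langle\tilde f,\psi_i\rangle$, the displacements it creates are

$$y_2=z_2,\qquad y_3=\begin{cases}y_1-z_2,&q=3,\\ z_3,&q=4,\end{cases} \tag{6}$$

where $y_1$ is the value at the start of the cycle.

After the other two steps, the function is $\tilde f+z_2(\phi(s_e)-\phi(a_0))+y_1'\psi_1$, and it is orthogonal to $\psi_1$. The nominal cycle is therefore

$$z'=z+z_2\mu_e,\qquad y'_1=z'_1,\qquad\text{where }\ \mu_e=G^{-1}M(\phi(s_e)-\phi(a_0)). \tag{7}$$

*Step 3: an invariant cone.* Put $z^*=(\tfrac12,1)$ if $q=3$, and $z^*=(-1,1,1)$ if $q=4$. By part 2) of Lemma 5 and the implicit function theorem, every sufficiently small vector equals $\mu_e$ for some $s_e$ near $b$. Fix a small $\theta\in(0,\tfrac14]$ and choose $2^m$ sinks that realize the vectors

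$$\mu_e=\pm\theta z^*-\tfrac\theta2\nu,\qquad \nu_2=0,\quad \nu_i\in\{1,-1\}\ \ (i\ne2).$$

We take $\theta$ so small that all $s_e$ lie in $X$ and the differences in Step 1 exceed $\tau$. Call a sink *contracting* if the sign before $\theta z^*$ is minus, and *expanding* otherwise.

Consider the cone

$$\mathcal C=\Big\{(y_1,z):\ z_2>0,\ \ \Big|\frac{y_1}{z_2}-z_1^*\Big|\le\theta,\ \ \Big|\frac{z_i}{z_2}-z_i^*\Big|\le\theta\ \text{ for all }i\Big\}.$$

At a point of $\mathcal C$, let $\nu_i$ be the sign of $z_i/z_2-z_i^*$ for $i\neq 2$, taking $+1$ in case of a tie. Use either of the two sinks with this $\nu$. Then (7) gives

$$z'_2=(1\pm\theta)z_2,\qquad \Big|\frac{z'_i}{z'_2}-z_i^*\Big|\le\frac{\theta/2}{1-\theta}\le\frac{2\theta}3,\qquad y'_1=z'_1 .$$

Moreover, $y_1$ and the displacements (6) have the signs (3) and absolute values at least $z_2/4$.

The section $\mathcal C\cap\{z_2=1\}$ is compact, and the finitely many cycle maps are linear with continuous coefficients. Hence there are $\rho>0$ and $B<\infty$ such that the following hold for every starting point in $\mathcal C$, with the same choice of sink, whenever the core patterns are moved by less than $\rho$.

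- (a) The new point lies in $\mathcal C$.
- (b) The ratio $z'_2/z_2$ lies in $[\tfrac12,1-\tfrac\theta2]$ for a contracting sink, and in $[1,2]$ for an expanding sink.
- (c) The displacements $y_1,y_2,y_3$ removed in the three steps have the signs (3) and absolute values at least $z_2/5$.
- (d) The $\ell^1$-lengths of the three steps add up to at most $Bz_2$.

Since $\|\phi(p)\|=1$, the bound in (d) also applies to the movement of $f_\alpha$ in $H$.

*Step 4: the runs.* Decrease $\rho$ so that $\rho<\min\{\eta,C/4\}$, and so that the pairs (5) have $F_j-F_i>\tau$ whenever $\|f-\bar g\|\le\rho$ and the patterns are moved by less than $\rho$. Call a state *close* if $\|f_\alpha-\bar g\|\le\rho$ and every core variable is within $\rho$ of its home value.

As long as all states are close, each step $h\to\Gamma$ of (4) is an iteration of a $\tau$-run. Indeed, (a) and (c) show that the variables of $\Gamma$ end strictly inside their intervals and that the pair in (5) is $\tau$-violating before the step. That pair consists of $h$ and a member of $\Gamma$. Its difference $F_j-F_i$ is still positive after the step, which is the sign condition in part 3) of Lemma 3.

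Choose $v_0\in H$ with $Mv_0=Gz^*+z_1^*M\psi_1$. For a small $t_0>0$, put $v=\bar g+t_0v_0$. Let $\bar\alpha_i$ be the home values, except that $\bar\alpha_1$ is defined by $y_1=t_0z_1^*$. For nominal patterns these data give $(y_1,z)=t_0(z_1^*,z^*)$, an interior point of $\mathcal C$.

Choose $t_0$ and then $\delta<\rho$ small enough that $4Bt_0/\theta\le\rho/3$ and that every starting state allowed by the lemma satisfies the following conditions:

- $(y_1,z)\in\mathcal C$ and $t_0/2\le z_2\le2t_0$;
- $f_\alpha$ is within $\rho/3$ of $\bar g$, and the core variables are within $\rho/3$ of their home values.

Such a state has $y_2=y_3=0$ exactly, since $\bar\alpha_2,\bar\alpha_3\in\{0,C\}$.

For 1), always use a contracting sink. By (b) and (d), the total length of all steps is at most $4Bt_0/\theta\le\rho/3$. Thus all states are close, and the run is infinite and convergent.

For 2), let $\epsilon\le\min\{t_0/10,C/4\}$. Use a contracting sink when $z_2\ge10\epsilon$ and an expanding sink otherwise. Then $z_2\ge5\epsilon$ throughout. By (c), the variable sent home in each step has room at least $\epsilon$. Its partner in (5) has room at least $C/4$, so the pair is $(\tau,\epsilon)$-violating.

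The initial contracting cycles have total length at most $\rho/3$. After them, $z_2\le20\epsilon$. The states therefore remain close for at least $\lfloor\rho/(60B\epsilon)\rfloor$ further cycles. This gives 2) for suitable $c_3$ and $\epsilon_0$. ■

### C. Random Training Sets

*Assumption 1:* The samples are independent and identically distributed. There is a nonempty open set $X\subseteq\mathbb R^n$ such that $\Pr(p_1\in U,\ d_1=d)>0$ for every open ball $U\subseteq X$ and both labels $d$.

For example, it suffices that both classes occur and have positive densities on some ball. We can now prove the main result.

*Theorem 2:* Consider the Gaussian kernel with $n\ge3$, $C>0$ and $0<\tau<2$, and let Assumption 1 hold. Let $g\in H$ and $\eta>0$. Suppose that $q\ge4$, or that $q=3$ and $\operatorname{osc}_Xg\ge\tau$. There are positive constants $c_1,c_2,c_3,\epsilon_0$, independent of $l$, such that both of the following hold with probability at least $1-c_1e^{-c_2l}$.

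1. Some infinite $\tau$-run converges to a point $\alpha^*$ with $\|f_{\alpha^*}-g\|<\eta$. All its decision functions are within $\eta$ of the segment $[0,g]$. Neither $\alpha^*$ nor any iterate belongs to $\Omega^{(\tau,\epsilon)}$ for any $\epsilon\in(0,C/2)$.
2. For every $\epsilon\in(0,\epsilon_0]$, some $(\tau,\epsilon)$-run has at least $c_3/\epsilon$ iterations.

*Proof:* We may assume $q\in\{3,4\}$. Apply Lemma 5 with $\|\bar g-g\|<\eta/4$, and then Lemma 6 with $\eta/4$. Apply Lemma 4 to the resulting core, values and function $v$, with accuracy $\min\{\delta,\eta/4\}$. Finally, add two samples with a common pattern in $X$ and opposite labels, which will never be selected.

This gives a list of $N$ labelled patterns. There is an $r>0$ such that, if each pattern is moved by less than $r$, the run of Lemma 4 can be followed by either run of Lemma 6. By property 3) of Lemma 4, the preparation is a $(\tau,\epsilon)$-run for every $\epsilon<C/2$.

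The decision functions are bounded by $\|g\|+\eta$. For small $r$, the two unselected samples therefore form a pair with violation greater than $\tau$ at every iterate and at the limit. Their variables are zero, so this pair is $(\tau,\epsilon)$-violating for every $\epsilon<C/2$. Thus 1) and 2) hold whenever the training set contains a copy of the list with patterns moved by less than $r$.

By Assumption 1, there is a $\pi_0>0$ such that a random sample matches any given item of the list, in label and to within $r$, with probability at least $\pi_0$. Assign a separate group of $\lfloor l/N\rfloor$ samples to each item. The probability that some group contains no match is at most $N(1-\pi_0)^{\lfloor l/N\rfloor}$. ■

*Remark 1:* For a fixed training set and fixed $\tau$, the order $1/\epsilon$ in 2) is the largest possible. Moving a $(\tau,\epsilon)$-violating pair by $t=\min\{\epsilon,\tau/2\}$ lowers $W$ by at least $\tau t-t^2\ge\tau t/2$. Since $W\ge-lC$, a $(\tau,\epsilon)$-run has at most $2lC/(\tau t)$ iterations.

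### D. Characterization of the Jammed Limits

We next show that the oscillation condition for $q=3$ is necessary. The proof begins by counting variables at their bounds, a device used in [4] and [7]. It then shows that a jammed limit with small oscillation would have to solve an overdetermined linear system.

*Theorem 3:* Consider the Gaussian kernel with any $n\ge1$, and fix $C>0$, $\tau\in(0,2)$ and $l$. For Lebesgue-almost every $(p_1,\dots,p_l)$ and every choice of labels, each $f\in J_3(l)$ satisfies

$$\max_{i,j}\big(f(p_i)-f(p_j)\big)\ge\tau .$$

*Proof:* We may assume that the patterns are distinct. Suppose that an infinite $\tau$-run with $q=3$ converges to $\alpha^*$ and that the inequality fails for $f_{\alpha^*}$.

*Step 1: the late iterations.* For large $k$, the values $f_{\alpha(k)}(p_i)$ differ from one another by less than $\tau$. Since $\tau<2$, we then have

$$F_i<F_j\quad\text{whenever }d_i=1\text{ and }d_j=-1. \tag{8}$$

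Also, every $\tau$-violating pair consists of a positive and a negative sample, both with variables below $C$.

By (8), after a subproblem is solved its working set cannot contain oppositely labelled samples whose variables are both below $C$. So at least one member of the violating pair reaches $C$. Only the third member of the working set can leave $C$. The number of variables equal to $C$ is therefore eventually nondecreasing, and hence eventually constant.

From then on, each working set has the form $\{i,j,h\}$, where $i$ and $j$ form the violating pair in some order, $\alpha_i$ reaches $C$, $\alpha_j$ stays below $C$, and $\alpha_h$ leaves $C$. The preceding paragraph gives $d_h=d_j=-d_i$. The equality constraint then forces $\alpha_j$ to increase. Since the steps tend to zero, $\alpha_h$ stays positive for large $k$. Thus $\alpha_j$ and $\alpha_h$ both end in $(0,C)$, and

$$f_{\alpha(k+1)}(p_j)=f_{\alpha(k+1)}(p_h). \tag{9}$$

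Join $j$ and $h$ by an edge if they play these roles infinitely often. Let $V\ne\emptyset$ be the set of endpoints of the edges. An index outside $V$ can eventually change only by reaching $C$, after which it stays there. Hence all variables outside $V$ are constant from some iteration $k_0$ on.

By (9), $f_{\alpha^*}$ is constant on the patterns of each connected component of this graph on $V$. Each component contains an index $h$ with $\alpha_h(k)=C$ infinitely often, so that $\alpha_h^*=C$. Choose one such index as the root of the component. Let $U$ be the set of non-root indices in $V$, and let $h(j)$ be the root for $j\in U$. Then $x^*$ satisfies

$$\sum_{i\in L}(K_{ji}-K_{h(j)i})x_i=0\quad(j\in U),\qquad\sum_{i\in L}x_i=0, \tag{10}$$

where $K_{ij}=K(p_i,p_j)$. Here $x_h=d_hC$ at the roots, and $x_i=x_i(k_0)$ for $i\notin V$.

The system (10) has $|U|+1$ equations in the $|U|$ unknowns $x_U$. Since it is consistent, its augmented determinant $\Delta$ is zero.

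*Step 2: $\Delta$ is a rational function.* Record the labels, the components and their roots. Record also the first $k_0$ working sets, and whether each selected variable ended at $0$, at $C$, or in between. There are only countably many possible records.

Given the record, each iterate is obtained from the previous one by setting some variables to their bounds and solving a system of the form (1) for the remaining selected variables, if any. These formulas make sense for every positive definite matrix $(K_{ij})$, whether or not their output is feasible. Thus the record defines $x(k_0)$, and hence $\Delta$, as a rational function of the off-diagonal entries. It has no poles at positive definite matrices with unit diagonal.

*Step 3: this function is not identically zero.* Fix $j_0\in U$ and let $h_0=h(j_0)$. Consider the symmetric matrix with unit diagonal, with

$$K_{j_0h_0}=1-t,\qquad K_{j_0i}=t/2,\qquad K_{h_0i}=-t/2\qquad(i\ne j_0,h_0),$$

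and with all other off-diagonal entries zero. The Schur complement of its identity block has eigenvalues $2-t$ and $t-(l-2)t^2/2$. It is therefore positive definite for small $t>0$.

For this matrix, the left side of equation $j_0$ in (10) is $t\sum_ix_i-2tx_{h_0}$. Subtract $t$ times the last equation. The resulting row has zero coefficients for all unknowns and constant term $-2td_{h_0}C\ne0$, whatever the values $x_i(k_0)$ are.

It remains to check that the other $|U|$ rows have a nonsingular coefficient matrix. As $t\to0$, these rows tend to the following linear forms:

- $x_j-x_{j_0}$, for $j\in U\setminus\{j_0\}$ in the component of $j_0$;
- $x_j$, for $j\in U$ in the other components;
- $\sum_{j\in U}x_j$.

These forms vanish together only at zero. Hence $\Delta\ne0$ for small $t>0$.

The numerator of $\Delta$ is thus a nonzero polynomial. By Lemma 2, each record can occur only for a null set of patterns. A countable union of null sets is null. ■

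Combining the three theorems gives a complete description.

*Theorem 4:* Consider the Gaussian kernel with $n\ge3$, $C>0$ and $0<\tau<2$. Let Assumption 1 hold, and suppose that the patterns have a density and lie in the closure of $X$. Then, almost surely, the closure of $\bigcup_lJ_q(l)$ in $H$ is

$$\begin{cases}\emptyset,&q=2,\\ \{g\in H:\operatorname{osc}_Xg\ge\tau\},&q=3,\\ H,&q\ge4.\end{cases}$$

*Proof:* The case $q=2$ follows from Theorem 1. For $q=3$ the displayed set is closed, and by Theorem 3 it almost surely contains every $J_3(l)$.

For the reverse inclusions, take a countable dense subset of the displayed set. Apply Theorem 2 to each of its members and to $\eta=1,\frac12,\frac13,\dots$. Each of these countably many balls meets $\bigcup_lJ_q(l)$ with probability one. ■

## V. Application to Existing Learning Algorithms

### A. Generalized SMO Algorithm

The generalized SMO algorithm [4] terminates on every training set, whichever $\tau$-violating pairs it selects. Adding a third variable to a working set can only increase the decrease of $W$ in that iteration. Nevertheless, under the assumptions of Theorem 2, allowing one arbitrary extra variable destroys the guarantee on all but an exponentially unlikely family of training sets.

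Part 1) of that theorem also shows that using $\epsilon$ in the stopping test alone does not help, since the jammed run never enters $\Omega^{(\tau,\epsilon)}$. The guarantee of [1] depends on using $\epsilon$ in the selection as well.

### B. Nearly Maximal Violating Pairs

For $q=2$, Chen *et al.* [6] proved convergence when the selected pair attains a fixed fraction $\sigma>0$ of the largest violation. For $q=4$, no fraction below one suffices, even on typical data.

*Corollary 1:* Consider the Gaussian kernel with $n\ge3$, $C>0$ and $0<\tau<2$, and let Assumption 1 hold. Fix $\sigma\in(0,1)$. With probability tending to one exponentially in $l$, there is an infinite $\tau$-run with $q=4$ that converges to a non-optimal point, and in which every working set contains a pair attaining at least $\sigma$ times the largest violation in the whole training set.

*Proof:* Choose $\tau'$ with $\max\{\tau,2\sigma\}<\tau'<2$, and $\eta>0$ with $\sigma(2+2\eta)\le\tau'$. Apply Theorem 2 with $\tau'$ and $g=0$. Along the run, $|f_{\alpha(k)}(p)|\le\eta$ for all $p$, so no violation exceeds $2+2\eta$. Every working set contains a pair with violation greater than $\tau'$. ■

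*Remark 2:* The corollary does not cover $\sigma=1$. In particular it does not apply to the selection rule of SVM$^{\rm light}$, which converges for the Gaussian kernel with distinct patterns [7].

## VI. Concluding Remarks

The boundary tolerance in the termination theorem of Takahashi and Nishi cannot be removed by excluding exceptional training sets. For the Gaussian kernel and overlapping classes in dimension at least three, a large random training set admits jamming with high probability as soon as $q=3$. When the classes have densities and the closure of the overlap is their common support, Theorem 4 determines the closure of the set of jammed limits for every $q$.

Our runs use exact subproblem solutions and working sets chosen with knowledge of the data. We have not estimated the constants in Theorem 2, so the sample size it requires may be very large. We have also not determined the jammed limits in dimensions one and two, or whether Corollary 1 holds for $\sigma=1$.
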